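# The Exact Algorithmic Sample Threshold for Regression with Monotone Costs of Non-zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone cost of non-zeros restricts the support of a vector to a down-closed family $\mathcal F$. We determine how many Gaussian samples an efficient method needs in order to exploit such a restriction. Let $H=\log|\mathcal F|$ and let $k$ be the sparsity of the target. We first show that iterative hard thresholding (IHT), with a one-time random discount on each coordinate, converges linearly for **every** monotone cost once $n>n_0=(2+\delta)H+O_\delta(k)$. Its limiting squared error is at most $\sigma^2n_0/(n-n_0)$. It uses one projection per step and never exceeds the budget. We then prove that, when $H\gg k$, no algorithm making $|\mathcal F|^{o(1)}$ projections can improve the threshold $2H$ or the error formula in the worst case, even with unlimited computation on the data. Exhaustive search remains stable below this threshold. For submodular costs given only by a value oracle, we prove the same two-sided result with a polynomial-time algorithm, where $H$ becomes the largest entropy of a support that meets the budget on average.

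## 1 INTRODUCTION

Knowledge about a sparse vector often concerns where its non-zeros can be. They may form intervals, follow a hierarchy, or exclude one another. Sakaue (2019) expressed such knowledge through the problem

$$\underset{\mathbf x\in\mathbb R^d}{\text{minimize}}\ \ l(\mathbf x)\quad\text{subject to}\quad G(\mathrm{supp}(\mathbf x))\le c,\tag{1}$$

where $G:2^{[d]}\to\mathbb R$ is monotone, $G(\emptyset)=0$, and $c>0$. That paper analyzes greedy and IHT algorithms for costs with bounded superadditivity ratio and restricted inverse curvature, at the price of an enlarged budget. It leaves open a basic question about the constraint: *how much data does a cost function save when the estimator must be efficient?*

We answer this question in the Gaussian linear model, which is also the setting of the first experiment in that paper:

$$\mathbf y=\mathbf A\mathbf x^*+\sigma\boldsymbol\xi,\qquad l(\mathbf x)=\tfrac1{2n}\|\mathbf y-\mathbf A\mathbf x\|^2.\tag{2}$$

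Here $\mathbf A\in\mathbb R^{n\times d}$ and $\boldsymbol\xi\in\mathbb R^n$ have independent standard normal entries. We write $\mathcal F=\{S:G(S)\le c\}$ for the family of feasible supports.

For the $\ell_0$-constraint with $k\ll d$, convex relaxation succeeds from about $2k\log(d/k)$ samples, and there is evidence that stable efficient methods cannot do better. This number is about $2\log|\mathcal F|$. We show that $2\log|\mathcal F|$ is the answer for monotone costs in general.

### 1.1 Our Contributions

- **An algorithm for every monotone cost (Theorem 1).** IHT with random discounts recovers $\mathbf x^*$ from $(2+\delta)\log|\mathcal F|+O_\delta(k)$ samples. It needs no knowledge of $\sigma$, $k$, or $|\mathcal F|$. More generally, any prior $\pi$ on supports with a maximum a posteriori (MAP) oracle gives $(2+\delta)\log(1/\pi(S^*))+O_\delta(k)$, where $S^*$ is the true support.
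- **An isolation lemma (Lemma 1).** Under independent exponential weights, any family of sets of size at most $m$ has at most $e^{(1+\eta)\Delta+O_\eta(m)}$ members within $\Delta$ of the optimum. This holds however large the family is, and it is the source of the sharp constant.
- **Polynomial time for every submodular cost (Theorem 2).** A value oracle suffices. No superadditivity or curvature bound is needed.
- **Matching unconditional lower bounds (Theorem 3).** In both oracle models, the threshold and the error above it are optimal, including the leading constant.

The constants are sharp when the entropy is much larger than $k$. Since $k\le\log_2|\mathcal F|$, Theorem 1 needs $O(\log|\mathcal F|)$ samples in every regime. The lower bounds are worst-case over costs and make no claim about a particular explicit cost. Unlike Sakaue (2019), we treat only model (2), not general restricted strongly convex losses.

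### 1.2 Related work

**IHT-style Algorithms.** Model-based methods recover from $O(k+\log|\mathcal F|)$ samples through restricted isometry arguments, which lose a large constant (Baraniuk et al., 2010; Blumensath, 2011). Huang et al. (2011) measured structure by code length, and Hegde et al. (2015) allowed approximate projections.

The sharpest general result we know for non-convex constraints is that of Oymak et al. (2018). They prove convergence of projected gradient descent when $n$ exceeds 32 times the squared Gaussian width of the descent cone. For (1), the union bound on this width gives about $64\log|\mathcal F|$.

Penalized thresholding with a decreasing threshold, which we also use, appears in Ndaoud (2020) for plain sparsity and in Xu and Fan (2021) for gradient sparsity. Cevher et al. (2008) proposed using graph cuts for Ising priors on the support.

**Sharp Thresholds.** For $\ell_1$ methods, the threshold is due to Donoho and Tanner (2009) and the noise sensitivity to Donoho et al. (2011). For other convex regularizers, such as the submodular norms of Bach (2010), the threshold is the statistical dimension of a descent cone (Amelunxen et al., 2014), which must be evaluated for each regularizer.

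Donoho et al. (2013) predicted that approximate message passing succeeds once $n$ exceeds the minimax risk of its denoiser. State evolution is proved for Lipschitz denoisers, a fixed number of steps, and $n$ proportional to $d$ (Berthier et al., 2020). Theorem 1 is a non-asymptotic statement of the predicted form for arbitrary support families, and it needs no Onsager correction.

**Lower Bounds.** For plain sparsity, evidence of a barrier comes from the overlap gap property (Gamarnik and Zadik, 2022), low-degree polynomials (Bandeira et al., 2022), and first-order methods (Celentano et al., 2020). Reeves et al. (2019) located the information-theoretic threshold for binary signals, and our conditioned likelihood-ratio calculation is in the spirit of theirs. Our bounds restrict access to the cost rather than to the data. The hidden-set submodular function we use comes from Goemans et al. (2009) and Svitkina and Fleischer (2011).

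**Random Perturbations.** Isolation by random weights goes back to Mulmuley et al. (1987). Perturb-and-MAP is due to Papandreou and Yuille (2011). Inequality (5) below is a form of the bound of Hazan and Jaakkola (2012). Letting artificial noise compete with null features recalls the knockoffs of Barber and Candès (2015).

### 1.3 Organization

Section 2 fixes notation and quotes the tools we use. Section 3 gives the algorithms, Section 4 the lower bounds, and Section 5 examples. Section 6 concludes. The proofs are in Appendices A–D.

## 2 BACKGROUND

**Sets and Vectors.** For $\mathbf w\in\mathbb R^d$ we write $w(S)=\sum_{j\in S}w_j$. The vector $\mathbf x_S$ is $\mathbf x$ with its entries outside $S$ set to zero, and $\mathbf A_S$ is the column submatrix. Norms are Euclidean or spectral, and logarithms are natural. The letter $C$ denotes absolute constants that may change from line to line.

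**Oracles.** A *value oracle* returns $G(S)$. Given $\mathbf v$, a *projection oracle* returns some $S\in\mathcal F$ maximizing $\|\mathbf v_S\|$.

**Penalties and Code Lengths.** A *penalty* is a function $P:2^{[d]}\to\mathbb R\cup\{\infty\}$ that is finite somewhere. Its *code length* is

$$D_P(S)=P(S)+\log\sum_{T\subseteq[d]}e^{-P(T)}.$$

Given $\mathbf w$, a *MAP oracle* returns a maximizer of $w(S)-P(S)$. Two cases matter here.

- If $P$ is $0$ on $\mathcal F$ and $\infty$ elsewhere, then $D_P=\log|\mathcal F|$ on $\mathcal F$. A MAP call is one projection: project $(\sqrt{\max(w_j,0)})_j$ and discard the indices with $w_j\le0$.
- If $P$ is submodular, a MAP call is a submodular minimization, which takes strongly polynomial time (Schrijver, 2000).

**Average-budget Entropy.** For $k\ge1$, define

$$\bar H(c,k)=\min_{\lambda,\omega\ge0}\Big\{\lambda c+\omega k+\log\sum_Se^{-\lambda G(S)-\omega|S|}\Big\}.\tag{3}$$

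By Lagrange duality, this is the largest Shannon entropy of a random set $S$ with $\mathbb E\,G(S)\le c$ and $\mathbb E|S|\le k$.

**Probabilistic Tools.** We use three standard results.

**Fact 1** (Davidson and Szarek, 2001). *Let $\mathbf M$ be an $n\times p$ standard Gaussian matrix and $v\ge0$. Each of the events $\|\mathbf M\|>\sqrt n+\sqrt p+v$ and $\min_{\|\mathbf w\|=1}\|\mathbf M\mathbf w\|<\sqrt n-\sqrt p-v$ has probability at most $e^{-v^2/2}$.*

**Fact 2** (Bobkov and Ledoux, 1997). *Let $Y$ be a Lipschitz function of independent $\mathrm{Exp}(1)$ variables, with $\|\nabla Y\|\le L_2$ and $\|\nabla Y\|_\infty\le L_\infty$ almost everywhere. Then $Y\le\mathbb EY+C(L_2\sqrt z+L_\infty z)$ with probability at least $1-e^{-z}$.*

**Fact 3** (Haussler and Welzl, 1987). *For every finite $X\subseteq\mathbb R^d$ and $0<\epsilon\le1/2$, some subset of $X$ of size at most $C\frac{d+1}\epsilon\log\frac{d+1}\epsilon$ meets every open halfspace that contains more than $\epsilon|X|$ points of $X$.*

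## 3 IHT WITH RANDOM DISCOUNTS

Fix $\delta\in(0,1]$ and set

$$\eta=\delta/25,\qquad\alpha=1+\eta,\qquad b=C_0\eta^{-5},$$

where $C_0$ is a sufficiently large absolute constant.

**Algorithm 1** IHT with random discounts

1. Draw independent $\gamma_1,\dots,\gamma_d\sim\mathrm{Exp}(1)$ once. Let $\tilde P(S)=P(S)+2b|S|-\gamma(S)/\alpha$.
2. Set $\mathbf x_0=0$ and $s_0=\|\mathbf y\|/\sqrt n$. If $s_0=0$, return $0$.
3. For $t=0,\dots,T-1$:
   - $\mathbf g_t\leftarrow\mathbf x_t-\nabla l(\mathbf x_t)$ and $\mathbf u_t\leftarrow\sqrt n\,\mathbf g_t/s_t$
   - $S_{t+1}\leftarrow\operatorname{argmax}_S\ \|(\mathbf u_t)_S\|^2-2\alpha^6\tilde P(S)$
   - $\mathbf x_{t+1}\leftarrow(\mathbf g_t)_{S_{t+1}}$
   - $s_{t+1}\leftarrow\max\{\|\mathbf y-\mathbf A\mathbf x_{t+1}\|/\sqrt n,\ s_t/2\}$
4. Return $\mathbf x_T$.

Each iteration makes one MAP call for $P$, with weights $(\mathbf u_t)_j^2/(2\alpha^6)+\gamma_j/\alpha-2b$.

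**Theorem 1.** *Let $P$ be any penalty, let $S^*$ be a set of size $k$ with $P(S^*)<\infty$, and let $z\ge1$. Suppose that*

$$n>n_0:=(2+\delta)D_P(S^*)+C\delta^{-5}(k+z).$$

*Then, with probability at least $1-e^{-z}$, simultaneously for all $\mathbf x^*$ supported in $S^*$, all $\sigma\ge0$, and all $T\ge1$,*

$$\|\mathbf x_T-\mathbf x^*\|^2\le\sigma^2\frac{n_0}{n-n_0}+\max\Big\{\frac{n_0}n,\frac14\Big\}^T\frac{\|\mathbf y\|^2}n.$$

Taking $P$ to be the indicator penalty of $\mathcal F$ gives the result for problem (1).

**Corollary 1.a.** *For every monotone cost and every $S^*\in\mathcal F$ of size $k$, the conclusion holds with $n_0=(2+\delta)\log|\mathcal F|+C\delta^{-5}(k+z)$. Each iteration makes one projection, and every iterate satisfies $G(\mathrm{supp}(\mathbf x_t))\le c$.*

The intuition for the discounts is as follows. An ordinary projection spends any unused budget on the null coordinates that look largest. This adds error and correlates the next residual with $\mathbf A$. With discounts, the unused budget goes to sets that are nearly optimal for $\gamma$, which is independent of the data. The next lemma shows that there are too few such sets to fit the noise.

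**Lemma 1.** *Let $\mathcal C$ be a nonempty family of sets of size at most $m$, and let $Q:\mathcal C\to\mathbb R$. Put $f(S)=\gamma(S)-Q(S)$, with independent $\gamma_j\sim\mathrm{Exp}(1)$. Let $1<\alpha\le2$, $a=\log\frac\alpha{\alpha-1}$, and $0<z\le m$. With probability at least $1-e^{-z}$,*

$$\sum_{S\in\mathcal C}e^{-\alpha(\max f-f(S))}\le e^{Cam}.$$

Projection under a submodular cost is hard even to approximate (Svitkina and Fleischer, 2011). However, Theorem 1 applies to the submodular penalties $\lambda G(S)+\omega|S|$. Choosing $\lambda$ and $\omega$ on held-out samples gives the following result.

**Theorem 2.** *Let $G$ be a monotone submodular cost given by a value oracle. Let $d\ge3$, $k,z\ge1$, and $0<\epsilon\le1/2$. Suppose that*

$$n>n_0:=(2+\delta)\bar H(c,k)+C\delta^{-5}(k+z+\log\log d).$$

*An algorithm that is given $c$ and $k$ and runs in time $\mathrm{poly}(n,d,1/\delta,\log(1/\epsilon))$ has the following guarantee. For each $\mathbf x^*$ with $G(\mathrm{supp}(\mathbf x^*))\le c$ and $\|\mathbf x^*\|_0\le k$, with probability at least $1-e^{-z}$ its output satisfies*

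$$\|\hat{\mathbf x}-\mathbf x^*\|^2\le\sigma^2\frac{n_0}{n-n_0}+\epsilon\frac{\|\mathbf y\|^2}n.$$

In Theorem 2 the output need not satisfy the budget.

## 4 LOWER BOUNDS

The algorithms in this section may be randomized and may return any vector. They know the distribution of the instance and have unlimited computation on $(\mathbf A,\mathbf y)$. Only oracle calls are counted.

**Theorem 3.** *For every $\delta\in(0,1/2]$ there are a constant $K$ and an integer $p$ such that the following holds. Let $k\ge K$ be a multiple of $p$, let $H\ge Kk$, and let $d=k\lceil e^{2H/(\delta k)}\rceil$. In each setting below there are a budget $c$ and a random pair $(G,R)$, where $G$ is a monotone cost on $[d]$, all feasible sets have size at most $k$, and $R$ is a feasible set of size $k$.*

*(a) We have $\log|\mathcal F|\le H$, and the algorithm has both a projection oracle and a value oracle.*

*(b) The cost is submodular, $\bar H(c,k)\le H$, $\log|\mathcal F|\le\delta H$, and the algorithm has a value oracle.*

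*Let $\mathbf x^*=\sqrt{E/k}\,\mathbf 1_R$, where $E,\sigma>0$ satisfy*

$$E\le\sigma^2/\delta\qquad\text{and}\qquad n\,\frac E{E+\sigma^2}\le(2-\delta)H.\tag{4}$$

*Then every algorithm making at most $e^{H/K}$ oracle calls has $\|\hat{\mathbf x}-\mathbf x^*\|^2\ge(1-\delta)E$ with probability at least $1-3e^{-k}$.*

Put $n_1=(2-\delta)H$. The largest $E$ allowed by (4) forces squared error at least

$$(1-\delta)\,\sigma^2\min\Big\{\frac{n_1}{(n-n_1)_+},\ \frac1\delta\Big\}.$$

Now let $k\to\infty$, $H/k\to\infty$, and $2H/n\to\varrho$, and then let $\delta\to0$. The lower bound on the worst-case ratio of squared error to $\sigma^2$ becomes

$$\frac{\varrho}{1-\varrho}\quad\text{if }\varrho<1,\qquad\infty\quad\text{if }\varrho\ge1.$$

This matches Corollary 1.a in setting (a) and Theorem 2 in setting (b). Since $\log d=o(H)$ for fixed $\delta$, the bound covers all polynomial-time algorithms. Part (b) also shows that $\bar H$ cannot be replaced by any constant multiple of $\log|\mathcal F|$ in Theorem 2.

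The obstruction is computational, as the following standard estimate confirms.

**Proposition 1.** *Suppose that $\mathbf x^*$ is feasible, $\log|\mathcal F|\le H$, and all feasible sets have size at most $k$, where $k\ge2$, $n\ge4k$, and $d\ge2k$. With probability at least $1-e^{-z}-e^{-n/2}$, every exact minimizer of (1) has squared error at most $C\sigma^2e^{4(H+z)/n}$.*

For example, at $n=H$ exhaustive search has error $O(\sigma^2)$, while no query-efficient algorithm has error bounded by a constant times $\sigma^2$.

## 5 APPLICATIONS

We take $z=k$ throughout this section.

**Non-subadditive Costs.** Sakaue (2019) considers $|S|$ plus a monotone surcharge determined by which of a few fixed groups $S$ meets. Projection amounts to enumerating the patterns of groups and sorting, so Corollary 1.a applies with the original budget. It also covers hard conflicts, where $G(S)$ counts the edges inside $S$ of a bipartite or interval graph and $c<1$. Projection is then a polynomial-time independent set problem. If the graph has an edge, the restricted inverse curvature is zero, so the guarantees of Sakaue (2019) do not apply.

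**Contiguous Sparsity.** Suppose that $S^*$ forms at most $g\le k$ intervals on a line. Let $\mathrm{NI}(S)$ count intervals, and take the submodular penalty $P(S)=|S|+\mathrm{NI}(S)\log(d/g)$. Describing each interval by its left end and its length gives

$$\sum_Se^{-P(S)}\le\Big(1+\frac gd\sum_{i\ge1}e^{-i}\Big)^d\le e^g.$$

Hence $(2+\delta)g\log(d/g)+O_\delta(k)$ samples suffice.

**Hierarchical Costs.** Let $G(S)$ be the size of the smallest rooted subtree containing $S$, in a tree whose nodes have at most $\Delta$ children, and let $c=k$. Projection is a dynamic program, and $|\mathcal F|\le(2e\Delta)^k$. Hence $(2+\delta)k\log\Delta+O_\delta(k)$ samples suffice, whatever $d$ is.

**Ising Priors.** If $\pi$ is a ferromagnetic Ising model on any graph, then $P=-\log\pi$ is submodular and each iteration is one minimum cut. A support $S^*$ needs $(2+\delta)\log(1/\pi(S^*))+O_\delta(k)$ samples. The partition function is never computed.

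**Other Submodular Costs.** Theorem 2 covers coverage functions, concave functions of weights, and log-determinant costs, regardless of their superadditivity ratios.

## 6 CONCLUSION

For Gaussian regression with monotone costs, the worst-case threshold for query-efficient stable recovery is twice the entropy of the feasible supports. A randomized IHT attains this threshold and the optimal error above it. For submodular costs given by values alone, the same law holds with the average-budget entropy. The exact thresholds for correlated designs and for approximate projections remain open.

## A PROOF OF LEMMA 1

For $\gamma'\sim\mathrm{Exp}(1)$ we have $\mathbb E\max\{p,q+\gamma'\}\ge\log(e^p+e^q)$. Indeed, the left side equals $q+1$ if $q\ge p$, and $p+e^{q-p}$ otherwise.

It follows that every $h:2^{[d]}\to\mathbb R\cup\{-\infty\}$ satisfies

$$\log\sum_Se^{h(S)}\le\mathbb E\max_S\{h(S)+\gamma'(S)\},\tag{5}$$

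where the $\gamma'_j\sim\mathrm{Exp}(1)$ are independent. To see this, induct on $d$. Let $Z_1$ and $Z_0$ be the parts of the sum over sets that do and do not contain $d$. Given $\gamma'_d$, Jensen's inequality and the induction hypothesis bound the conditional expectation below by $\max\{\log Z_0,\ \log Z_1+\gamma'_d\}$. The two-point inequality completes the step.

Apply (5) with $h=\alpha f$ on $\mathcal C$ and $-\infty$ elsewhere, and average over $\gamma$:

$$\mathbb E\log\sum_{S\in\mathcal C}e^{\alpha f(S)}\le\alpha\,\mathbb E\max_{S\in\mathcal C}\{\gamma(S)+\gamma'(S)/\alpha-Q(S)\}.$$

Since $\mathbb Ee^{\gamma_j'/\alpha}=e^a$, we have

$$\Pr(\gamma_j+\gamma'_j/\alpha>x)\le\min\{1,e^{a-x}\}=\Pr(\gamma_j+a>x).$$

The maximum is nondecreasing in each weight, and the weights are independent. The right side of the previous inequality is therefore at most $\alpha(\mathbb E\max f+am)$.

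Thus $Y=\log\sum_Se^{\alpha f(S)}-\alpha\max f$ has $\mathbb EY\le\alpha am$. Almost everywhere $\nabla Y=\alpha(\mathbf p-\mathbf 1_{S_{\max}})$, where $S_{\max}$ maximizes $f$ and $\mathbf p$ is a convex combination of indicators of members of $\mathcal C$. Hence $\|\nabla Y\|_\infty\le\alpha$ and $\|\nabla Y\|^2\le2\alpha^2m$. Since $z\le m$ and $a\ge\log2$, Fact 2 gives $Y\le Cam$ with probability at least $1-e^{-z}$. ∎

## B PROOF OF THEOREM 1

We prove the bound with failure probability $17e^{-z}$. Replacing $z$ by $z+3$ then gives the theorem.

Adding a constant to $P$ does not change the algorithm, so assume $P=D_P$. Put

$$a=\log(\alpha/\eta),\qquad D=P(S^*)+2b(k+z),\qquad m=3D/b\ge6(k+z).$$

Then $\tilde P(S^*)+z\le D$. Since $2\alpha^9\le2+\delta$, a large enough constant in the theorem ensures $n_0\ge2\alpha^9D$.

### B.1 Two codes determined by the discounts

Let $\ell_0(S)=\tilde P(S)-b|S|+z$. Since $b\ge a$,

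$$\mathbb E\sum_Se^{-\ell_0(S)}=e^{-z}\sum_Se^{-P(S)+(a-b)|S|}\le e^{-z}.$$

By Markov's inequality, $\sum_Se^{-\ell_0(S)}\le1$ except with probability $e^{-z}$.

Call $S$ *small* if $|S|\le m$ and $P(S)<\infty$. For small $S$, let

$$\Delta(S)=\tilde P(S)-\min\{\tilde P(V):V\text{ small},\ V\cap S^*=S\cap S^*\}.$$

Group the small sets by their intersection with $S^*$. Apply Lemma 1 to each of the at most $2^k$ classes, with $f=-\alpha\tilde P$ and confidence parameter $k+z$. Except with probability $e^{-z}$, we obtain $\sum_{S\text{ small}}e^{-\alpha^2\Delta(S)}\le e^{C_1am}$ for an absolute constant $C_1$. Define $\ell_1(S)=\alpha^2\Delta(S)+C_1am$ for small $S$, and $\ell_1(S)=\infty$ otherwise.

Fix $\gamma$ for which both events hold, so that $\ell_0,\ell_1\ge0$. Set $\ell(\emptyset)=0$ and $\ell=\min\{\ell_0,\ell_1\}$ on nonempty sets. Then $\ell\le\min\{\ell_0,\ell_1\}$ everywhere, and $\sum_Se^{-\ell(S)}\le3$. Define

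$$\rho(S)=\sqrt{2\ell(S)}+\sqrt{|S|}+\sqrt m.$$

### B.2 The event on the design

Let $\mathbf M_S=[\mathbf A_{S\cup S^*},\ \boldsymbol\xi]$. Except with probability $15e^{-z}$, the following hold for all $S$ and $S'$:

$$\big|\,\|\mathbf M_S\mathbf v\|-\sqrt n\|\mathbf v\|\,\big|\le\rho(S)\|\mathbf v\|\quad\text{for all }\mathbf v,\tag{6}$$

$$\|\mathbf A_{S'\setminus(S\cup S^*)}^\top\mathbf r\|\le(\rho(S)+\rho(S'))\|\mathbf r\|\quad\text{for all }\mathbf r\in\mathrm{range}(\mathbf M_S).\tag{7}$$

To prove them, note that $\mathbf M_S$ has at most $|S|+k+1$ columns and that $\sqrt{k+1}+\sqrt{2z}\le\sqrt m$.

For (6), apply Fact 1 with $v^2=2\ell(S)+2z$. The total failure probability is at most $6e^{-z}$.

For (7), condition on $\mathbf M_S$ and let the columns of $\mathbf O$ be an orthonormal basis of its range. The matrix $\mathbf A_{S'\setminus(S\cup S^*)}^\top\mathbf O$ is standard Gaussian. Apply Fact 1 to it with $v^2=2\ell(S)+2\ell(S')+2z$. The total failure probability is at most $9e^{-z}$.

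These events do not involve the values of $\mathbf x^*$ or $\sigma$. The rest of the proof is deterministic.

### B.3 One iteration

Put $\Gamma=C_2\sqrt{am}/\eta$ and $\varepsilon=2\Gamma/\sqrt n$, where $C_2\ge1$ is fixed in Step 3 in terms of $C_1$ alone. We have $m/D=3/b$, $n\ge2D$, and $a^2\le C/\eta$. Choosing $C_0$ last therefore ensures

$$b\ge48/\eta,\qquad6\Gamma\le\eta\sqrt{2D}\le\eta\sqrt n,\qquad8\Gamma^2\le\sqrt{mn}.\tag{8}$$

In particular, $3\varepsilon\le\eta$ and $\Gamma\le\sqrt n/4$. If $\mathbf y=0$, then (6) with $S=\emptyset$ forces $\mathbf x^*=0$, and the output is exact. So assume $s_0>0$.

With $S_0=\emptyset$, we show by induction that

$$\rho(S_t)\le\Gamma\qquad\text{and}\qquad\|(\mathbf x_t)_{S_t\setminus S^*}\|\le\varepsilon s_t.\tag{9}$$

This holds for $t=0$. Assume it for $t$, and drop the index $t$.

**Step 1: noise in the gradient step.** Let $U=S\cup S^*$, $\mathbf h=\mathbf x^*-\mathbf x$, $\mathbf r=\mathbf y-\mathbf A\mathbf x$, and $\tau^2=\|\mathbf h\|^2+\sigma^2$. Then $\mathbf r$ is $\mathbf M_S$ applied to the vector formed by the $U$-coordinates of $\mathbf h$ and $\sigma$. By (6),

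$$\|\mathbf M_S^\top\mathbf M_S-n\mathbf I\|\le\tfrac94\sqrt n\,\Gamma,\qquad s\ge\|\mathbf r\|/\sqrt n\ge\tfrac34\tau.$$

Since $\mathbf g-\mathbf x^*=\mathbf A^\top\mathbf r/n-\mathbf h$, it follows that

$$\frac{\sqrt n}s\|(\mathbf g-\mathbf x^*)_{S^*}\|\le3\Gamma.\tag{10}$$

Next let $\mathbf x^\circ=\mathbf x_{S\setminus S^*}$ and $\mathbf r_0=\mathbf r+\mathbf A\mathbf x^\circ\in\mathrm{range}(\mathbf M_\emptyset)$. By (6) and (9),

$$\|\mathbf A\mathbf x^\circ\|\le\tfrac54\varepsilon\sqrt n\,s,\qquad\|\mathbf r_0\|\le(1+\tfrac54\varepsilon)\sqrt n\,s.$$

On the coordinates outside $S^*$,

$$\sqrt n\,s\,\mathbf u=\mathbf A^\top\mathbf r_0-(\mathbf A^\top\mathbf A-n\mathbf I)\mathbf x^\circ.$$

Restrict this identity to $S'\setminus S^*$, for an arbitrary set $S'$. Bound the first term by (7) for the pair $(\emptyset,S')$. Bound the second term by the Gram matrix estimate inside $U$, and by (7) for the pair $(S,S')$ outside $U$. This gives

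$$\|\mathbf u_{S'\setminus S^*}\|\le(1+\tfrac54\varepsilon)(\sqrt m+\rho(S'))+\tfrac94\varepsilon\Gamma+\tfrac54\varepsilon(\Gamma+\rho(S')).$$

By (8), the right side is at most $\alpha\rho(S')+3\sqrt m$. Hence

$$\|\mathbf u_{S'\setminus S^*}\|\le\alpha\sqrt{2\ell(S')}+2\sqrt{|S'|}+5\sqrt m.\tag{11}$$

**Step 2: the selected set is small.** From now on, let $S'=S_{t+1}$ and $\varphi=\|\mathbf u_{S'\setminus S^*}\|$. Comparing the score of $S'$ with that of $S^*$ shows that $P(S')<\infty$ and

$$\|\mathbf u_{S^*\setminus S'}\|^2+2\alpha^6\big(\ell_0(S')+b|S'|\big)\le\varphi^2+2\alpha^6D.\tag{12}$$

Apply $(p+q)^2\le\alpha p^2+(\alpha/\eta)q^2$ to (11), and use $\ell\le\ell_0$:

$$\varphi^2\le2\alpha^3\ell_0(S')+\frac{32}\eta(|S'|+m).$$

Substituting this into (12) gives

$$b|S'|\le D+\frac{16}\eta(|S'|+m)\le\frac{bm}3+\frac b3(|S'|+m).$$

Thus $|S'|\le m$, and $S'$ is small.

**Step 3: the selected null coordinates carry little energy.** Let $V$ attain the minimum in the definition of $\Delta(S')$. Since $V\supseteq S'\cap S^*$, comparing the scores of $S'$ and $V$ gives $2\alpha^6\Delta(S')\le\varphi^2$. Using $\ell\le\ell_1$, we obtain

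$$\sqrt{2\ell(S')}\le\varphi/\alpha^2+\sqrt{2C_1am}.$$

Now (11) yields

$$\varphi\le\varphi/\alpha+\alpha\sqrt{2C_1am}+7\sqrt m.$$

Since $1-1/\alpha=\eta/\alpha$ and $a\ge1$, both $\varphi$ and $\rho(S')$ are at most $C_2\sqrt{am}/\eta=\Gamma$, for some $C_2$ depending only on $C_1$. Moreover, $s\le2s_{t+1}$ gives

$$\|(\mathbf x_{t+1})_{S'\setminus S^*}\|=\varphi s/\sqrt n\le\varepsilon s_{t+1}.$$

This proves (9) for $t+1$.

**Step 4: the new error.** We have

$$\mathbf x_{t+1}-\mathbf x^*=(\mathbf g-\mathbf x^*)_{S^*}-\mathbf g_{S^*\setminus S'}+\mathbf g_{S'\setminus S^*}.$$

By (12), $\|\mathbf u_{S^*\setminus S'}\|\le\alpha^3\sqrt{2D}+\Gamma$. Together with (10) and (8), this gives

$$\frac{\sqrt n}{s}\|\mathbf x_{t+1}-\mathbf x^*\|\le\alpha^3\sqrt{2D}+5\Gamma\le\alpha^4\sqrt{2D}.$$

### B.4 Solving the recursion

Let $q=n_0/n$ and $\bar q=\max\{q,1/4\}$. Step 4 shows that

$$\|\mathbf x_{t+1}-\mathbf x^*\|^2\le(q/\alpha)s_t^2.$$

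Apply (6) to $S_{t+1}$ and use $(1+\Gamma/\sqrt n)^2\le\alpha$. This gives

$$s_{t+1}^2\le\max\{\alpha\sigma^2+qs_t^2,\ s_t^2/4\}.$$

By induction, $s_t^2\le\alpha\sigma^2/(1-q)+\bar q^{\,t}s_0^2$. Therefore

$$\|\mathbf x_{t+1}-\mathbf x^*\|^2\le\frac{q\sigma^2}{1-q}+\bar q^{\,t+1}s_0^2.\qquad∎$$

## C PROOF OF THEOREM 2

Put $\delta'=\delta/50$. The logarithm in (3) is nonnegative and $\bar H\le d$, so a minimizer has $\lambda c\le d$ and $\omega k\le d$.

Consider all pairs $(\lambda,\omega)$ for which $\lambda c$ and $\omega k$ are of the form $(1+\delta')^i$ with $0\le i\le\lceil\log d/\log(1+\delta')\rceil$. There are $N\le C(\log d/\delta)^2$ such pairs. Rounding a minimizer upward to this grid does not increase the sum in (3). Hence one of the submodular penalties $P(S)=\lambda G(S)+\omega|S|$ on the grid satisfies

$$D_P(\mathrm{supp}(\mathbf x^*))\le(1+\delta')\bar H+2.$$

**The algorithm.** Hold out $n_2=\lceil\delta'n\rceil\le2\delta'n$ samples $(\mathbf A',\mathbf y')$. On the remaining samples, run Algorithm 1 with parameter $\delta'$ for each of the $N$ penalties. Return the candidate minimizing $\|\mathbf y'-\mathbf A'\mathbf x\|$.

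**The best candidate.** Define

$$n'=\frac{(2+\delta')((1+\delta')\bar H+2)+C\delta'^{-5}(k+z+1)}{1-2\delta'},\qquad v=z+\log(8N),$$

with the constant of Theorem 1. A large enough constant in Theorem 2 ensures

$$(1+5\delta')n'+5v/\delta'^2\le n_0\qquad\text{and}\qquad n_2\delta'^2/8\ge v.\tag{13}$$

The contraction factor in Theorem 1 is then at most $1/(1+5\delta')$. After $O(\delta^{-1}\log(1/\epsilon))$ iterations, except with probability $e^{-z-1}$, some candidate has squared error at most

$$e_1=\sigma^2\frac{n'}{n-n'}+\frac\epsilon2\frac{\|\mathbf y\|^2}n.$$

**Selection.** Condition on the candidates, and write $\mathbf h=\mathbf x^*-\mathbf x$ for each of them. Gaussian and chi-squared tail bounds show that, except with probability $4Ne^{-v}=e^{-z}/2$, every candidate satisfies

$$\big|\|\mathbf A'\mathbf h\|^2/n_2-\|\mathbf h\|^2\big|\le\delta'\|\mathbf h\|^2,\qquad|\langle\boldsymbol\xi',\mathbf A'\mathbf h\rangle|\le\sqrt{2v}\,\|\mathbf A'\mathbf h\|.$$

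Also $2\sigma\sqrt{2v}\|\mathbf A'\mathbf h\|\le\delta'\|\mathbf A'\mathbf h\|^2+2\sigma^2v/\delta'$. Hence $(\|\mathbf y'-\mathbf A'\mathbf x\|^2-\sigma^2\|\boldsymbol\xi'\|^2)/n_2$ lies between

$$(1-\delta')^2\|\mathbf h\|^2-\frac{2\sigma^2v}{\delta'n_2}\qquad\text{and}\qquad(1+\delta')^2\|\mathbf h\|^2+\frac{2\sigma^2v}{\delta'n_2}.$$

The selected candidate therefore has squared error at most $(1+5\delta')e_1+5\sigma^2v/(\delta'^2n)$. By (13), this is at most the claimed bound. ∎

## D PROOFS FOR SECTION 4

Notation in this appendix is local to it. Rescale so that $E+\sigma^2=1$, and put

$$p=\lceil64/\delta^2\rceil,\qquad m=k/p,\qquad L=H/k,\qquad B=\lceil e^{2L/\delta}\rceil,$$

$$I=(1-\delta/2)L,\qquad\epsilon=e^{-(1-\delta/4)mL}.$$

We take $K$ large in terms of $\delta$, so both $k$ and $L$ are large. Condition (4) gives

$$nE\le2kI\qquad\text{and}\qquad I/\sigma^2\le\log B.\tag{14}$$

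Identify $[d]$ with $[k]\times[B]$. Let $R$ contain one independent uniform element from each of the $k$ rows. For $J\subseteq[k]$, let $X_J$ be the collection of the $B^{|J|}$ sets consisting of one element from each row in $J$. Let $R_J\in X_J$ be the restriction of $R$ to those rows.

### D.1 The data cannot localize a small part of the support

**Lemma 2.** *There is an event $\mathcal G$ of probability at least $1-2e^{-k}$ with the following property. Let $|J|=m$, and let $\mathcal T\subseteq X_J$ be a function of $(\mathbf A,\mathbf y)$ that always satisfies $|\mathcal T|\le\epsilon B^m$. Then*

$$\Pr(\mathcal G\text{ and }R_J\in\mathcal T)\le e^{-\delta H/(16p)}.$$

*Proof.* For a set $T$ of size $i\le k$, let $q_i=iE/k$. Let $\Lambda_T$ be the density of $N(\sqrt{E/k}\,\mathbf A\mathbf 1_T,\ (1-q_i)\mathbf I)$ at $\mathbf y$, divided by the standard normal density at $\mathbf y$.

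Let $\Pr_0$ be the law under which $\mathbf A$ and $\mathbf y$ are independent and standard Gaussian. Relative to $\Pr_0$, the data have density $\Lambda_R$ given $R$. Given only $R_J=T$, their density is $\bar\Lambda_T$, the average of $\Lambda_{R'}$ over all $R'\in X_{[k]}$ containing $T$.

*Likelihood ratios of subsets of $R$.* Let $T\subseteq R$ have size $i$, and put

$$\mathbf w=(\mathbf y-\sqrt{E/k}\,\mathbf A\mathbf 1_T)/\sqrt{1-q_i}.$$

Then

$$\log\Lambda_T=-\tfrac n2\log(1-q_i)+W,\qquad W=\tfrac12\sum_{j=1}^n(y_j^2-w_j^2).$$

The variables $y_j$ and $w_j$ are standard normal with correlation $\sqrt{1-q_i}$. Factoring $y_j^2-w_j^2$ shows that $W$ has the law of $\sqrt{q_i}\sum_jZ_jZ_j'$, with independent standard normals $Z_j,Z_j'$.

For $x^2\le1/2$ we have $\mathbb Ee^{xZZ'}=(1-x^2)^{-1/2}\le e^{x^2}$. Since $I\ge1$ and $q_i\le E$, (14) gives $\mathbb Ee^{W/\sqrt{2I}}\le e^k$. Markov's inequality and a union bound over the $2^k$ subsets show that, except with probability $e^{-k}$,

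$$\Lambda_T\le(1-q_{|T|})^{-n/2}e^{3k\sqrt{2I}}\quad\text{for all }T\subseteq R.\tag{15}$$

*Averaging over the other columns.* Condition on $(R,\mathbf A_R,\mathbf y)$ satisfying (15). The remaining columns are independent standard Gaussians, so Gaussian convolution gives

$$\mathbb E[\Lambda_{R'}\mid R,\mathbf A_R,\mathbf y]=\Lambda_{R\cap R'}.$$

A uniform $R'\supseteq R_J$ has $|R\cap R'|=i$ with probability at most $\binom{k-m}{i-m}B^{-(i-m)}$.

Since $1-q_i\ge\sigma^2$, (14) shows that $-\frac n2\log(1-q_i)$ has derivative at most $\log B$ in $i$. At $i=m$ its value is at most $mI/(1-1/p)$. Summing over $i$ yields

$$\mathbb E[\bar\Lambda_{R_J}\mid R,\mathbf A_R,\mathbf y]\le2^k\exp\Big(\frac{mI}{1-1/p}+3k\sqrt{2I}\Big).$$

Apply Markov's inequality with factor $e^{2k}$, and take a union bound over $J$. Except with further probability $e^{-k}$, every $J$ of size $m$ satisfies

$$\bar\Lambda_{R_J}\le\theta:=\exp\Big(\frac{mI}{1-1/p}+8k\sqrt I\Big).$$

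Let $\mathcal G$ be the event that these bounds hold.

*Change of measure.* We now have

$$\Pr(\mathcal G,\ R_J\in\mathcal T)\le B^{-m}\sum_{T\in X_J}\mathbb E_0\big[\bar\Lambda_T\mathbf 1\{T\in\mathcal T,\ \bar\Lambda_T\le\theta\}\big]\le\epsilon\theta.$$

Since $1/(1-1/p)\le1+\delta/8$, for large $L$ we get

$$\log(\epsilon\theta)\le-\frac{\delta mL}8+8k\sqrt L\le-\frac{\delta H}{16p}.\qquad∎$$

We will also use a counting bound. Put $\omega=(1-\delta/8)L$ and $M=\lceil de^{-\omega}\rceil$. For large $L$ we have $M\ge pk$. By the AM–GM inequality, every $S$ with $|S|\le2M$ and every $J$ of size $m$ satisfy

$$|\{T\in X_J:T\subseteq S\}|\le(2M/m)^m\le(4pe^{-\omega})^mB^m\le\epsilon B^m.\tag{16}$$

### D.2 The costs

In each setting we define the cost, together with a *reference oracle* that does not depend on $R$.

**Setting (a).** Partition $[k]$ into blocks $J_1,\dots,J_p$ of size $m$. Apply Fact 3 to the indicator vectors of the members of $X_{J_i}$. This gives $\mathcal N_i\subseteq X_{J_i}$ such that, for every $\mathbf w\in\mathbb R^d$,

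$$\big|\{T\in X_{J_i}:w(T)>\max_{V\in\mathcal N_i}w(V)\}\big|\le\epsilon B^m.\tag{17}$$

For large $k$,

$$\log|\mathcal N_i|\le(1-\delta/4)mL+C(\log k+L/\delta)\le(1-\delta/8)mL.$$

Let $\mathcal F_0$ consist of all subsets of the sets $V_1\cup\dots\cup V_p$ with $V_i\in\mathcal N_i$. Let $\mathcal F=\mathcal F_0\cup2^R$. Then

$$|\mathcal F|\le2^k(e^{(1-\delta/8)H}+1)\le e^H.$$

The monotone cost $G(S)=\min_{V\in\mathcal F}|S\setminus V|$ with $c=1/2$ has feasible family $\mathcal F$. A value query at $S$ can be answered by projecting $\mathbf 1_S$, so it suffices to consider projections.

The oracle breaks ties by a fixed order on sets in which the members of $\mathcal F_0$ come first. The reference oracle projects onto $\mathcal F_0$ using the same order.

Consider a query $\mathbf v$, and let $w_j=v_j^2$. The two answers differ only if

$$w(R)>\max_{V\in\mathcal F_0}w(V)=\sum_{i=1}^p\max_{V\in\mathcal N_i}w(V).$$

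In that case, some $R_{J_i}$ lies in the collection counted in (17).

**Setting (b).** Let $c=m$ and

$$G(S)=\min\big\{|S\setminus R|+\min(|S\cap R|,m),\ M\big\}.$$

This is a matroid rank function, so it is monotone and submodular. The feasible sets are the subsets of $R$ and the sets of size at most $m$. Since $m\log B\le\delta H/32+k$, for large $L$ we have

$$\log|\mathcal F|\le k+1+m\log(epB)\le\delta H.$$

In (3), take $\lambda=\log B$ and the value of $\omega$ above. The sum is at most

$$\sum_SB^{-|S\setminus R|}+B^{-M}\sum_Se^{-\omega|S|}\le(2e)^k+1.$$

Hence, for large $L$,

$$\bar H(c,k)\le\delta H/32+(1-\delta/8)H+3k+1\le H.$$

The reference oracle returns $\min\{|S|,M\}$. Its answer differs from $G(S)$ only if $|S\cap R|>m$ and $|S\setminus R|<M$. In that case $|S|\le2M$, and some $R_J$ with $|J|=m$ lies in the collection counted in (16). For queries with $|S|>2M$, we take that collection to be empty.

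### D.3 Proof of Theorem 3

Fix the random seed of the algorithm. Run it with the reference oracle for at most $e^{H/K}$ calls, with output $0$ if it does not finish within this limit. The queries and the output $\hat{\mathbf x}$ of this run are functions of $(\mathbf A,\mathbf y)$ alone. Let $\hat S$ index the $pk$ largest entries of $\hat{\mathbf x}$ in absolute value.

Apply Lemma 2 to the collections that Section D.2 associates with each query. Apply it also to the collections in (16) with $S=\hat S$. Each query, and $\hat S$, involves at most $2^k$ sets $J$. For $K\ge32p/\delta$ and large $L$, the total failure probability is at most

$$2e^{-k}+(e^{H/K}+1)2^ke^{-\delta H/(16p)}\le3e^{-k}.$$

Outside this event, the true oracle agrees with the reference oracle on every query of the run. The true run therefore has the same output $\hat{\mathbf x}$. In addition, $|\hat S\cap R|<m$.

Entries outside $\hat S$ have absolute value at most $\|\hat{\mathbf x}\|/\sqrt{pk}$. Thus

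$$\langle\hat{\mathbf x},\mathbf x^*\rangle\le\sqrt{\frac Ek}\Big(\sqrt m+\frac k{\sqrt{pk}}\Big)\|\hat{\mathbf x}\|=2\sqrt{E/p}\,\|\hat{\mathbf x}\|.$$

It follows that

$$\|\hat{\mathbf x}-\mathbf x^*\|^2\ge E+\|\hat{\mathbf x}\|^2-4\sqrt{E/p}\,\|\hat{\mathbf x}\|\ge(1-4/p)E\ge(1-\delta)E.$$

Averaging over the seed completes the proof. ∎

### D.4 Proof of Proposition 1

We use Proposition 10.4 of Halko et al. (2011). If $n-2k\ge4$ and $v\ge1$, the least singular value of an $n\times2k$ standard Gaussian matrix is below $(n-2k+1)/(ev\sqrt n)$ with probability at most $v^{-(n-2k)}$.

Take $v=e^{2(H+z)/n}$. For each $S\in\mathcal F$, enlarge $S\cup\mathrm{supp}(\mathbf x^*)$ to a set of size $2k$. By a union bound, except with probability $e^{-z}$, every feasible $\mathbf x$ satisfies

$$\|\mathbf A(\mathbf x-\mathbf x^*)\|\ge\frac{\sqrt n}{2ev}\|\mathbf x-\mathbf x^*\|.$$

A minimizer of (1) satisfies $\|\mathbf A(\hat{\mathbf x}-\mathbf x^*)\|\le2\sigma\|\boldsymbol\xi\|$. Except with probability $e^{-n/2}$, we have $\|\boldsymbol\xi\|\le2\sqrt n$. Hence $\|\hat{\mathbf x}-\mathbf x^*\|\le8ev\sigma$. ∎
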